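# Divergence of the Least Squares Estimator for the Complex Fractional Ornstein–Uhlenbeck Process Sampled at Stopping Times with Vanishing Mesh, for $H\in(0,\frac12)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of the drift of a complex fractional Ornstein–Uhlenbeck process contains a Skorohod integral. This integral depends on the unknown drift and does not exist for $H\le\frac14$. We ask whether it can be replaced by Riemann sums along well-chosen stopping times with mesh $\delta\to0$. For every $H\in(0,\frac12)$ the answer is negative. Along any such times, the squared increments on $[0,T]$, $T\ge1$, add up to at least $c_HT\delta^{2H-1}$ with probability tending to one. This order is sharp, and it forces the real part of the estimator to infinity. The imaginary part behaves differently. For every $H\in(0,\frac12)$ we construct stopping times along which the polygonal Lévy area converges to any prescribed continuous adapted process starting at zero.

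**AMS classification.** 60G15; 60G22; 62M09

## 1. Introduction and main results

Least squares estimation for equations driven by fractional Brownian motion (fBm) is well understood in dimension one for all Hurst parameters (Hu et al. 2019), but new obstructions appear in the plane. The basic planar model is

$$dZ_t=-\gamma Z_t\,dt+d\zeta_t,\qquad Z_0=0.\tag{1.1}$$

Here $\gamma=\lambda-i\omega$, $\lambda>0$, and $\zeta=(B^1+iB^2)/\sqrt2$ for independent fBms $B^1,B^2$ with Hurst parameter $H$. For $H=\frac12$ this is the model of the Chandler wobble of Arató et al. (1962).

The estimator $-\int_0^T\bar Z\,dZ/\int_0^T|Z|^2dt$, with a Skorohod integral, is strongly consistent and asymptotically normal. This was shown by Chen et al. (2017) for $H\in[\frac12,\frac34)$ and by Alazemi et al. (2024) for $H\in(\frac14,\frac12)$. The latter paper records two limitations: the integral depends on $\gamma$, and it is undefined for $H\le\frac14$. The rough path version of Qian and Xu (2018) also has a correction that depends on the drift.

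What an observer can compute is a Riemann sum. Since fBm is not a semimartingale, the limit of such sums may depend on the sampling times. We ask whether some choice of these times removes the two limitations.

Let $\alpha=H+\frac12$. Following Mandelbrot and Van Ness (1968), write $\zeta=b_HB$ with a constant $b_H>0$ and

$$B_t=\int_{\mathbb R}\big[(t-s)_+^{\alpha-1}-(-s)_+^{\alpha-1}\big]\,dW_s,\tag{1.2}$$

where $\operatorname{Re}W$ and $\operatorname{Im}W$ are independent two-sided standard Brownian motions. Let $(\mathcal G_t)_{t\ge0}$ be any filtration such that $(W_s)_{s\le t}$ is $\mathcal G_t$-measurable and $W_{t+\cdot}-W_t$ is independent of $\mathcal G_t$.

A *design* $\pi$ is a sequence of stopping times $0=\tau_0<\tau_1<\cdots$ tending to infinity. It may use continuous monitoring, the whole past of the noise, independent randomization and the true $\gamma$. Its *mesh* on $[0,T]$ is $\max_k(\tau_{k+1}\wedge T-\tau_k\wedge T)$. With $\Delta_kZ=Z_{\tau_{k+1}\wedge T}-Z_{\tau_k\wedge T}$, put

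$$S^\pi_T=\sum_k\bar Z_{\tau_k\wedge T}\,\Delta_kZ,\qquad Q^\pi_T=\sum_k|\Delta_kZ|^2,\qquad \hat\gamma^\pi_T=-\frac{S^\pi_T}{\int_0^T|Z_t|^2dt}.$$

Then

$$\operatorname{Re}\hat\gamma^\pi_T=\frac{Q^\pi_T-|Z_T|^2}{2\int_0^T|Z_t|^2dt}.\tag{1.3}$$

**Theorem 1.1.** *Let $H\in(0,\frac12)$. There is $c_H>0$ with the following property. Let $T_n\ge1$ and $\delta_n\to0$. Let $\pi_n$ be designs whose mesh on $[0,T_n]$ is at most $\delta_n$ with probability tending to one. Then*

$$P\big(Q^{\pi_n}_{T_n}\ge c_HT_n\delta_n^{2H-1}\big)\to1 .$$

*Consequently, $\operatorname{Re}\hat\gamma^{\pi_n}_{T_n}\to+\infty$ in probability.*

**Remark 1.** The uniform grid has $EQ^\pi_T\le CT\delta^{2H-1}$. So the order is sharp, and adaptivity gains at most a constant factor. For $H>\frac12$ and fixed $T$, Hölder continuity gives $Q^\pi_T\to0$ as the mesh vanishes, so the limit of (1.3) is nonpositive. Thus only for $H=\frac12$ do Riemann sums along stopping times with vanishing mesh lead to a consistent least squares estimator of $\gamma$. The theorem places no restriction on other estimators.

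For deterministic partitions the lower bound is elementary. Das et al. (2023) found the $1/H$-variation of real fBm along uniform level-crossing partitions. We know of no earlier result for arbitrary stopping times in the plane.

The restriction to stopping times matters. Along anticipating partitions, Brownian motion can be given any quadratic variation (Davis et al. 2018). Moreover, every plane Jordan arc has inscribed polygons with arbitrarily small sum of squared sides (Besicovitch and Schoenberg 1961).

The difficulty is that the past of fBm predicts its future. An observer can wait for a predicted return to the last sampled point, and can choose the scale at which to do so. The proof rests on the rare pasts that make a return unlikely.

**Proposition 1.2.** *Let $H\in(0,\frac12)$. There is $\kappa\in(0,1)$, depending only on $H$, with the following property. For every $\eta>0$ there are arbitrarily large $L$, and $v\in\mathbb C$ with $|v|\le L^{\eta H}$, such that*

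$$p=P\big(|v+B_u|\ge\tfrac12\text{ for }0\le u\le L\ \big|\ \mathcal G_0\big)$$

*satisfies $E\min(p,L^{-2H})\ge L^{\kappa-1}$.*

Informally, at each of $L$ unit times the observer either samples and pays $1$, or waits and pays $L^{2H}$ with probability $p$. The proposition says that the total exceeds the natural order $L^{2H}$. To use this at all scales at once, we join escapes at successive scales, in the spirit of the separation lemmas of Lawler (1996). Both steps use dimension two, and we claim nothing for the real-valued process.

The threshold $\frac14$ comes from the imaginary part. The sum $\operatorname{Im}S^\pi$ is twice the area swept by the sampled polygon. For fBm it converges along dyadic partitions only when $H>\frac14$ (Coutin and Qian 2002). For $H\le\frac14$ there is no local rough path lift (Chevyrev and Ferrucci 2026; Han 2026). Nonlocal lifts exist (Nualart and Tindel 2011), but they are not constructed from inscribed polygons. The next result shows that sampling does remove this obstruction.

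**Theorem 1.3.** *Let $H\in(0,\frac12)$, and let $V$ be a real continuous adapted process with $V_0=0$. There are designs $\pi_n$ of mesh at most $2^{1-n}$, computed from the past of $Z$ and $V$ only, such that almost surely $\operatorname{Im}S^{\pi_n}\to V$ locally uniformly.*

**Corollary 1.4.** *Let $H\in(0,\frac12)$. There are designs $\pi_n$ of mesh at most $2^{1-n}$, depending only on $H$ and the observed path, such that $\hat\omega_T=-\lim_n\operatorname{Im}\hat\gamma_T^{\pi_n}$ exists almost surely for all $T>0$. As $T\to\infty$, $\hat\omega_T\to\omega$ almost surely and $\sqrt T(\hat\omega_T-\omega)\to\mathcal N(0,\lambda)$ in law.*

These designs track a pilot estimator. They show what sampling can achieve, and are not meant as a practical procedure.

Section 2 collects Gaussian tools. Section 3 proves Proposition 1.2 and puts it in a form that can be iterated. Theorem 1.1 is proved in Section 4, and Theorem 1.3 and Corollary 1.4 in Section 5. Two technical lemmas are in the Appendix.

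From now on $H\in(0,\frac12)$. The constants $C,c>0$ may change from line to line. In estimates for $B$ they depend only on $H$ and on their subscripts.

## 2. Pathwise representation of fBm and Cameron–Martin shifts

Let $\beta=\frac{1-H}2$, and let $[w]_I$ be the $\beta$-Hölder seminorm of $w$ on an interval $I$. It is subadditive over adjacent intervals. Put

$$(\Theta_rw)(s)=r^{-1/2}w(rs),\qquad N(w)=\sup_{r\ge1}r^{-H}[w]_{[-r,-1]} .$$

Then $[\Theta_rw]_I=r^{-H/2}[w]_{rI}$.

The locally $\beta$-Hölder paths with $N(w)<\infty$ form a linear space of full Wiener measure. On this space, integration by parts in (1.2) defines $B$ as a linear function of the path $w$; see (6.1). The path $\Theta_rw$ produces $r^{-H}B_{r\cdot}$. By *the noise on $I$* we mean the increments of $w$ on $I$.

Adding $\int_0^\cdot g$ to the noise on $[0,\infty)$ adds

$$\mathcal Kg(u)=\int_0^u(u-s)^{\alpha-1}g(s)\,ds$$

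to $B$. By Abel inversion, a locally Lipschitz $h$ with $h(0)=0$ equals $\mathcal Kg$ for

$$g(s)=\frac{\sin\pi\alpha}{\pi}\int_0^s(s-u)^{-\alpha}h'(u)\,du.\tag{2.1}$$

The beta integral $\int_0^u(u-s)^{\alpha-1}s^{-\alpha}(s+y)^{-1}ds=\frac{\pi}{\sin\pi\alpha}(u+y)^{\alpha-1}y^{-\alpha}$ gives

$$(u+y)^{\alpha-1}-y^{\alpha-1}=\mathcal K[k(\cdot,y)](u),\qquad k(s,y)=-\frac{\sin\pi\alpha}{\pi}\,\frac{(s/y)^{1-\alpha}}{s+y}.\tag{2.2}$$

The kernel $k$ is homogeneous of degree $-1$. By Schur's test, its operator norm on $L^2(\mathbb R_+)$ is at most $\sigma=\int_0^\infty|k(1,y)|y^{-1/2}dy<\infty$. Hence a shift of the past noise with Cameron–Martin norm $r$ has the same effect on $(B_u)_{u\ge0}$ as a shift of the future noise with norm at most $\sigma r$.

We use two known inequalities for a measurable set $F$ of noise paths. The first follows from the Cameron–Martin formula and Hölder's inequality (see Aurzada and Dereich 2013):

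$$\sqrt{-\log P(F+\textstyle\int g)}\le\sqrt{-\log P(F)}+\|g\|_2/\sqrt2 .\tag{2.3}$$

The second is the Gaussian isoperimetric inequality (Borell 1975). The Cameron–Martin $r$-neighbourhood of $F$ has inner probability at least $\Phi(\Phi^{-1}(P(F))+r)$, where $\Phi$ is the standard normal distribution function.

**Lemma 2.1.** *We have $\sup_tE|Z_t|^2<\infty$. For each compact interval $J\subset[0,\infty)$ there are a probability $P_J$ equivalent to $P$ and a $(\mathcal G_t)$-Brownian motion $W'$ under $P_J$ with the following property: the increments of $Z/b_H$ on $J$ are those of the process (1.2) built from $W'$. Moreover, for every event $F$,*

$$P(F)\le C/\log(1/P_J(F)),\tag{2.4}$$

*where $C$ depends only on $H$, $\gamma$ and $|J|$.*

*Proof.* The first claim follows from $Z_t=e^{-\gamma t}\zeta_t+\gamma\int_0^te^{-\gamma(t-s)}(\zeta_t-\zeta_s)\,ds$. By Gronwall's lemma, $\sup_J|Z|$ then has Gaussian tails, uniformly in the position of $J$.

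Let $t_0=\min J$, and define $g$ on $[0,|J|]$ by (2.1) with $h'(u)=-\gamma Z_{t_0+u}/b_H$. It is adapted, and $|g|\le C\sup_J|Z|$. Let $W'$ be $W$ with the drift $g(\cdot-t_0)$ added on $J$. Novikov's condition holds on short subintervals, so Girsanov's theorem provides $P_J$. The relative entropy of $P$ with respect to $P_J$ is $\frac12E\|g\|_2^2\le C$, which gives (2.4). ∎

## 3. The conditional probability of escape from a disc

We first count last visits, an idea that goes back to Dvoretzky and Erdős (1951). This yields the critical exponent, and isoperimetry supplies the gain $L^\kappa$.

**Proof of Proposition 1.2.** Choose $\kappa\in(0,H/6)$ so small that

$$\Big(\sqrt{1-2H+\kappa}-\sigma^{-1}\sqrt{H/2}\Big)_+^2<1-2H-\kappa .\tag{3.1}$$

Let $E_{L,v}=\{|v+B_u|\ge\frac12\text{ on }[0,L]\}$. We claim that, for arbitrarily large $L$ and some $|v|\le L^{\eta H}$,

$$P(E_{L,v})\ge L^{2H-1-\kappa}.\tag{3.2}$$

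Let $n$ be a large integer. Let $\mathcal R$ be the set of points of $\mathbb Z^2$ within distance $1$ of $B[0,n]$. Assign to each time a lattice point nearest to $B_t$. The Cauchy–Schwarz inequality gives

$$n^2\le|\mathcal R|\iint_{[0,n]^2}1_{\{|B_t-B_s|\le2\}}\,ds\,dt .$$

The integral has mean at most $Cn^{2-2H}$. So, with probability at least $\frac12$, we have $|\mathcal R|\ge cn^{2H}$ and $B$ oscillates by at most $\log n-1$ on every $[j,j+1]\subset[0,n]$.

On this event take $x\in\mathcal R$. Let $j$ be the last time in $[0,n]$ at which $|B_t-x|\le1$, rounded up to an integer. Then $|B_j-x|\le\log n$, so each $j$ arises from at most $C\log^2n$ points $x$. If $j<n$, then $|B_u-x|\ge1$ on $[j,n]$. Therefore $B_{j+\cdot}-B_j$ satisfies $E_{n-j,v}$ for some $v$ in a fixed $\frac12$-net of the disc of radius $\log n$. Taking expectations,

$$cn^{2H}\le C\log^4n\,\Big(n^H+\sum_{n^H\le L\le n}\ \sup_{|v|\le\log n}P(E_{L,v})\Big).$$

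If the claim were false, the right side would be $O(n^{2H-\kappa}\log^4n)$. This proves (3.2).

Now take a large $L$ satisfying (3.2), and suppose that $E\min(p,L^{-2H})<L^{\kappa-1}$. Then

$$P(p>L^{-2H})\le L^{2H-1+\kappa}\tag{3.3}$$

and $E[p;\,p\le L^{-3\kappa}]\le L^{\kappa-1}+L^{2H-1-2\kappa}$. By (3.2), the set of pasts $F=\{p>L^{-3\kappa}\}$ has probability at least $\frac12L^{2H-1-\kappa}$.

Consider a past within Cameron–Martin distance $\sigma^{-1}\sqrt{H\log L}$ of $F$. By (2.2) and (2.3), it satisfies

$$\sqrt{-\log p}\le\big(\sqrt{3\kappa}+\sqrt{H/2}\big)\sqrt{\log L}<\sqrt{2H\log L}.$$

By isoperimetry, such pasts have probability at least $L^{-\theta+o(1)}$, where $\theta$ is the left side of (3.1). This contradicts (3.3). ∎

The next proposition makes the escape independent of the starting direction and of the noise at other scales. It also ends the escape in a state from which it can be repeated.

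**Proposition 3.1.** *There exist constants $K\ge2$, $\Lambda_*\ge A\ge1$ and $\rho\in(0,1]$, a function $p:[\Lambda_*,\infty)\to(0,1]$, and an event $G$ determined by the noise on $[-K,-1]$, with the following properties.*

*(i) $P(N(W)\le A)>0$. If $w\in G$, then $[\Theta_Kw]_{[-1,0]}\le A+\frac12[w]_{[-1,0]}$, and $N(\Theta_Kw)\le A$ implies $N(w)\le A$.*

*(ii) $p(\Lambda_*)\le K^{-2H}$ and $K\,p(\Lambda_*)\,P(G)\ge2$.*

*(iii) Let $\Lambda\ge\Lambda_*$ and $\Lambda'=\max(\Lambda_*,\Lambda/2)$. Fix $z\in\mathbb C$ and the noise on $(-\infty,1]$ so that*

$$w\in G,\qquad N(\Theta_Kw)\le A,\qquad [w]_{[-1,1]}\le\Lambda,\qquad A^{-1}\le|z|\le\Lambda .$$

*Then, with probability at least $p(\Lambda)$ over the noise on $[1,K]$,*

$$\min_{1\le u\le K}|z+B_u-B_1|\ge\rho,\qquad A^{-1}\le\frac{|z+B_K-B_1|}{K^H}\le\Lambda',\qquad[\Theta_Kw]_{[-1,1]}\le\Lambda'.\tag{3.4}$$

*Proof. Step 1: choice of two scales.* Apply Proposition 1.2 with $\eta=\kappa/10$ and $L$ large. By Lemma 6.2 there is $A$, independent of $L$, such that with probability at least $1-2L^{-2}$ each of $[L^\eta,L^{2\eta}]$ and $[L^{1-\eta},L]$ contains a power of two that is good in the sense of that lemma.

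The function $\min(\cdot,L^{-2H})$ is subadditive. Hence, for some deterministic powers of two $a,b$ in these two ranges,

$$E\min\big(P(E_{L,v},\ a\text{ and }b\text{ good}\mid\mathcal G_0),\,L^{-2H}\big)\ge\frac{L^{\kappa-1}-2L^{-2}}{(\log_2L)^2}.$$

Rescale by $\Theta_a$ and put $K=b/a\in[L^{1-3\eta},L]$. The rescaled $v$ has $|v|\le1$. Put $\rho=\frac12\min(a^{-H},A^{-1})$. Let $E^*$ be the event

$$\min_{[1,K]}|v+B|\ge\rho,\qquad|v+B_1|\ge A^{-1},\qquad|v+B_K|\ge A^{-1}K^H,$$
$$[W]_{[-2,2]}\le2A,\qquad[W]_{[-K,K]}\le AK^{H/2},\qquad N(W)\le A,\qquad N(\Theta_KW)\le A .$$

It contains the rescaled event above. So, for large $L$,

$$E\min\big(P(E^*\mid\mathcal G_0),K^{-2H}\big)\ge K^{\kappa/2-1}.\tag{3.5}$$

*Step 2: the event $G$.* Call the noise on $(-\infty,-K]$, $[-K,-1]$, $[-1,1]$ and $[1,K]$ the *far*, *core*, *near* and *future* noise, respectively. Take the probability of $E^*$ over the future noise, and let $p^*$ be its essential supremum over the far and near noise. Then $p^*$ is a function of the core, and $P(E^*\mid\mathcal G_0)\le p^*$ almost surely.

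By (3.5), $\int_0^{K^{-2H}}P(p^*>y)\,dy\ge K^{\kappa/2-1}$. So for large $L$ there is $p_0\in[K^{-2},K^{-2H}]$ such that $G=\{p^*>p_0\}$ satisfies

$$p_0P(G)\ge K^{\kappa/3-1}.\tag{3.6}$$

A core in $G$ can be completed to a path in $E^*$. Thus $[w]_{[-K,-1]}\le AK^{H/2}$, and $[w]_{[-r,-1]}\le Ar^H$ for $1\le r\le K$. If also $N(\Theta_Kw)\le A$ and $r\ge1$, then

$$[w]_{[-Kr,-1]}\le AK^{H/2}(1+r^H)\le A(Kr)^H$$

once $K^{H/2}\ge2$. These bounds and $P(E^*)>0$ give (i).

*Step 3: the shift.* Fix a core in $G$. Choose *reference* far and near noises for which the set $F$ of future noises producing $E^*$ has $P(F)>p_0$. For a future noise in $F$, let $X(u)=v+B_{1+u}$, $0\le u\le K-1$, be the reference path. Its starting point $z_0=X(0)$ does not depend on the future noise.

By Lemma 6.1(iii), $|z_0|\le CA$ and $|X(K-1)|\le CAK^H$. The same lemma gives $\varepsilon_0\in(0,1]$, depending only on $A$ and $H$, such that $|X-z_0|\le1/(4A)$ on $[0,\varepsilon_0]$. Put $\Lambda_*=4C_1A$, where $C_1\ge1$ depends only on $H$ and is at least as large as these constants $C$ and the one in (3.9) below.

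Now take $\Lambda$, $z$ and the actual noise as in (iii). Let $m(u)$ and $f(u)$ be the contributions of the reference near and far noise to $B_{1+u}-B_1$. Let $\tilde m$ and $\tilde f$ be those of the actual noise.

The annulus $\{A^{-1}\le|\cdot|\le\Lambda\}$ is connected. Let $\chi$ run inside it from $z$ to $z_0$ during $[0,\varepsilon_0]$, with speed at most $5\Lambda/\varepsilon_0$, and stay at $z_0$ afterwards. By Lemma 6.1(i) there is $\varepsilon\le\varepsilon_0$, depending only on $A,\Lambda,H$, with $|m-\tilde m|\le1/(4A)$ on $[0,\varepsilon]$. Put $\varphi(u)=\min(1,u/\varepsilon)$ and

$$h_1=\chi-z+\varphi\,(m-\tilde m),\qquad h_2=f-\tilde f .$$

Lemma 6.1(i) and (ii) give

$$|h_1'(u)|\le\min\big(C_A\Lambda u^{H/2-1},\,C_{A,\Lambda}(1+u)^{\alpha-2}\big),\qquad|h_2'(u)|\le CAK^{H-1}.$$

By (2.1), $h_i=\mathcal Kg_i$, where on $[0,K-1]$

$$|g_1(s)|\le\min\big(C_A\Lambda s^{\beta-1},\,C_{A,\Lambda}(1+s)^{-\alpha}\big),\qquad|g_2(s)|\le CAK^{-1/2}.\tag{3.7}$$

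Since $2\alpha>1$, the function $g=g_1+g_2$ has $\|g\|_{L^2[0,K-1]}\le C_{A,\Lambda}$. This bound does not depend on $K$. By (2.3), the set $F+\int g$ has probability at least

$$p(\Lambda):=\exp\Big(-\big(\sqrt{\log(1/p_0)}+C_{A,\Lambda}\big)^2\Big).$$

As $p_0\ge K^{-2}$, we have $p_0K^{-o(1)}\le p(\Lambda_*)\le p_0$. Together with (3.6), this gives (ii) for large $L$.

*Step 4: verification of (3.4).* Use the actual past and a future noise in $F+\int g$. By linearity,

$$z+B_{1+u}-B_1=\chi(u)+(X(u)-z_0)+(1-\varphi(u))(\tilde m-m)(u).\tag{3.8}$$

On $[0,\varepsilon_0]$ this has modulus at least $1/(2A)$. On $[\varepsilon_0,K-1]$ it equals $X(u)$. This proves the first two conditions in (3.4).

For the third, add the seminorms of the core, the actual near noise, the unshifted future noise and the primitives of $g_1$ and $g_2$. By (3.7),

$$[\Theta_Kw]_{[-1,1]}\le CA+C_A\Lambda K^{-H/2}.\tag{3.9}$$

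Fix $L$ so large that also $C_AK^{-H/2}\le\frac14$. The right side is then at most $\Lambda/2$ for every $\Lambda\ge\Lambda_*$. ∎

## 4. The lower bound for the sampled estimator with Hurst parameter $H\in(0,\frac12)$

We first treat the process $B$. Let $J=[t_0,t_1]\subset[0,\infty)$. Let $Q(t)$ be the sum of $|B_{\tau_{k+1}}-B_{\tau_k}|^2$ over the sampling intervals contained in $[t_0,t]$.

**Proposition 4.1.** *There is $C_0$, depending only on $H$, with the following property. For every design with all gaps at most $\delta$, every $F\in\mathcal G_{t_0}$ and every $y>0$,*

$$P\big(F\cap\{Q(t_1)\le y|J|\delta^{2H-1}\}\big)\le C_0\,y\,P(F)+o(1)\qquad(\delta\to0).$$

*The term $o(1)$ depends only on $\delta$, $|J|$ and $H$.*

*Proof.* Use the objects of Proposition 3.1. Write

$$q=P(G),\quad q_0=P(N(W)\le A),\quad x=y|J|\delta^{2H-1},\quad\ell_j=\delta K^{-j}.$$

By (ii), $qK\ge2$. All time integrals are over $[t_0+2\delta,t_1]$. Let $a_t$ be the value of $B$ at the last sampling time not after $t$, and let $d_t=|B_t-a_t|$.

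*Step 1: a weight on the times with a favourable past.* Put $W^{t,j}=\Theta_{\ell_j}(W_{t+\cdot}-W_t)$, so that $\Theta_KW^{t,j}=W^{t,j-1}$. Define

$$\Gamma_j(t)=\{N(W^{t,0})\le A\}\cap\bigcap_{i=1}^j\{W^{t,i}\in G\}\in\mathcal G_{t-\ell_j}.$$

The $i$-th event in the intersection depends only on the noise on $[t-\ell_{i-1},t-\ell_i]$. With $q_1=P([W]_{[-1,0]}\le A)>0$, let

$$\xi_n(t)=q_1^{-1}q^{-n}\,1_{\Gamma_n(t)}\,1_{\{[W^{t,n}]_{[-1,0]}\le A\}},\qquad\Xi_n=\int\xi_n(t)\,dt .$$

By independence,

$$E[\xi_n(t)\mid\mathcal G_{t-\ell_j}]=q^{-j}1_{\Gamma_j(t)},\qquad0\le j\le n.\tag{4.1}$$

Hence $E\xi_n(s)\xi_n(t)\le q^{-j}$ if $|t-s|\ge\ell_j$, and $E\xi_n(s)\xi_n(t)\le q_1^{-1}q^{-n}$ always. Since $qK\ge2$,

$$\iint_{|t-s|<\ell_m}E\xi_n(s)\xi_n(t)\,ds\,dt\le C|J|\delta\,2^{-m},\qquad0\le m\le n.\tag{4.2}$$

By (4.1), the variables $\xi_n(t)-1_{\Gamma_0(t)}$ are orthogonal at time distance at least $\delta$. So (4.2) gives $E(\Xi_n-\int1_{\Gamma_0(t)}dt)^2\le C|J|\delta$. By scaling and the ergodic theorem, $\int1_{\Gamma_0(t)}dt\to q_0|J|$ in $L^2$. Therefore

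$$\sup_nE(\Xi_n-q_0|J|)^2\to0\qquad(\delta\to0).\tag{4.3}$$

By Lemma 6.1(iii) there is $M\ge1$ such that, for $r\in\{0,1\}$, the bounds $N(w)\le A$ and $[w]_{[-1,r]}\le2A$ force $B$ to oscillate by at most $M$ on $[-1,r]$. By (i) and induction, $N(W^{t,i})\le A$ on $\Gamma_j(t)$ for all $i\le j$. Likewise $[W^{t,j}]_{[-1,0]}\le2A$ for all $j\le n$ when $\xi_n(t)>0$. Thus

$$\xi_n(t)>0\ \Longrightarrow\ \operatorname{osc}_{[t-\ell_j,t]}B\le M\ell_j^H\quad(0\le j\le n).\tag{4.4}$$

*Step 2: times at which $B$ is very close to the last sample.* Fix $\delta$ and the design, and let $r_n=3M\ell_n^H$. We show that

$$R_n=\int\xi_n(t)1_{\{d_t\le r_n\}}dt$$

tends to $0$ in $L^1$ as $n\to\infty$. Let $\nu<\infty$ be the number of sampling times in $[0,t_1]$. By Cauchy–Schwarz,

$$R_n^2\le\nu\iint\xi_n(s)\xi_n(t)1_{\{|B_t-B_s|\le2r_n\}}\,ds\,dt.$$

Fix $m\ge1$. By (4.2), the part of the double integral with $|t-s|<2\ell_m$ has mean at most $C|J|\delta2^{-m}$.

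For $t-s\ge2\ell_m$, drop the indicator of $\Gamma_m(t)$ from $\xi_n(t)$. The noise on $[t-2\ell_m,t-\ell_m]$ is independent of the remaining weights, and it adds a nondegenerate Gaussian variable to $B_t-B_s$. So this part has mean $O(r_n^2)$ for fixed $m$.

Letting $n\to\infty$ and then $m\to\infty$ shows that $R_n\to0$ in probability. Since $R_n\le\Xi_n$ and $\Xi_n$ is bounded in $L^2$, the convergence holds in $L^1$.

*Step 3: reduction to one starting scale.* Suppose that $\xi_n(t)>0$ and $d_t>r_n$. Let $j\le n$ be the least index with $d_t>3M\ell_j^H$. By (4.4), there is no sampling time in $[t-\ell_j,t]$. The gaps are at most $\ell_0$, so $j\ge1$. If moreover $F$ occurs and $Q(t_1)\le x$, then the event

$$U_j(t)=F\cap\Gamma_j(t)\cap\big\{2M\le\ell_j^{-H}d_{t-\ell_j}\le4MK^H,\ \ Q(t-\ell_j)\le x\big\}$$

occurs. This event belongs to $\mathcal G_{t-\ell_j}$. By (4.1),

$$E[\Xi_n;\,F,\ Q(t_1)\le x]\le ER_n+\sum_{j\ge1}q^{-j}\int P(U_j(t))\,dt.\tag{4.5}$$

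*Step 4: repeated escape.* Fix $j\ge1$. Write $a=a_{t-\ell_j}$, and let $\tau(t)$ be the first sampling time after $t-\ell_j$. Put

$$F_j(t)=U_j(t)\cap\{[W^{t,j}]_{[-1,1]}\le A\},$$

so that $P(F_j(t))=cP(U_j(t))$. On $F_j(t)$ we have $M\le\ell_j^{-H}|B_s-a|\le5MK^H$ for $|s-t|\le\ell_j$.

Let $\Lambda_j=\max(\Lambda_*,5MK^H)$ and $\Lambda_{i-1}=\max(\Lambda_*,\Lambda_i/2)$. For $i=j,\dots,1$, let $F_{i-1}(t)$ be the intersection of $F_i(t)$ with the event (3.4) for

$$w=W^{t,i},\qquad z=\ell_i^{-H}(B_{t+\ell_i}-a),\qquad\Lambda=\Lambda_i .$$

By induction, $F_i(t)\in\mathcal G_{t+\ell_i}$ and the hypotheses of (iii) hold on $F_i(t)$. On $F_i(t)$ we also have

$$|B_s-a|\ge\rho\,\ell_l^H\quad\text{for }s\in[t+\ell_l,t+\ell_{l-1}],\ i<l\le j.\tag{4.6}$$

Let $u_i=\int P(F_i(t),\ \tau(t)>t+\ell_i)\,dt$. Let $\mathcal T_i$ be the random set of $t$ for which $F_i(t)$ occurs and $t+\ell_{i+1}<\tau(t)\le t+\ell_i$. For $i=j$ we omit the lower bound on $\tau(t)$. Writing $|\mathcal T_i|$ for Lebesgue measure, we obtain

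$$c\int P(U_j(t))\,dt=u_j+E|\mathcal T_j|,\qquad p(\Lambda_i)\,u_i\le u_{i-1}+E|\mathcal T_{i-1}|,\qquad u_0=0 .$$

The middle relation is (iii), and the last holds because the gaps are at most $\delta$. We have $\Lambda_i=\Lambda_*$ for all but a bounded number of indices. Hence

$$\int P(U_j(t))\,dt\le C\sum_{i=0}^jp(\Lambda_*)^{-(j-i)}E|\mathcal T_i|.\tag{4.7}$$

We now bound $|\mathcal T_i|$ pathwise. For $t\in\mathcal T_i$, the sampling interval ending at $\tau(t)$ starts after $t_0$, and its increment has modulus at least $\rho\ell_{i+1}^H$. The value of $Q$ at its start is at most $x$. So $\tau(t)$ takes at most $1+Cx\ell_i^{-2H}$ values on $\mathcal T_i$.

Suppose that $t<t'$ in $\mathcal T_i$ have the same $\tau$, and hence the same $a$. The time $s=t'-\ell_j$ satisfies $s<\tau(t)\le t+\ell_i$ and $|B_s-a|\le4MK^H\ell_j^H$. Either $s\le t+\ell_j$, or $s$ lies in one of the intervals in (4.6), which forces $\ell_l\le C\ell_j$. In both cases $t'-t\le C\ell_j$. Therefore

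$$|\mathcal T_i|\le C\ell_j(1+x\ell_i^{-2H})1_F\le CK^{-j}K^{2Hi}(\delta+y|J|)1_F .$$

By (ii), $p(\Lambda_*)^{-(j-i)}K^{2Hi}\le p(\Lambda_*)^{-j}\le(qK/2)^j$. So (4.7) yields

$$q^{-j}\int P(U_j(t))\,dt\le C(j+1)2^{-j}(\delta+y|J|)P(F).$$

Insert this in (4.5) and let $n\to\infty$. By Step 2 and (4.3),

$$q_0|J|\,P(F,\ Q(t_1)\le x)\le C(\delta+y|J|)P(F)+o(1).$$

This proves the proposition. ∎

**Proof of Theorem 1.1.** Add a sampling time whenever $\delta_n$ has elapsed since the previous one. With probability tending to one, this does not change $Q^{\pi_n}_{T_n}$. So we may assume that all gaps are at most $\delta=\delta_n$.

Take $y=1/(8C_0)$, and split $[k,k+1]$ into an even number $m$ of equal intervals. Call such an interval $J$ *cheap* if its sum $Q(t_1)$ is at most $y|J|\delta^{2H-1}$. Applying Proposition 4.1 successively, any $m/2$ given intervals are all cheap with probability at most $8^{-m/2}+o(1)$. Hence the squared increments of $B$ inside $[k,k+1]$ add up to at most $\frac y2\delta^{2H-1}$ with probability at most $2^m8^{-m/2}+o(1)$. Since $m$ is arbitrary, this probability tends to $0$, uniformly in $k$ and in the design.

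Apply this under the measure $P_{[k,k+1]}$ of Lemma 2.1, and use (2.4). It follows that the squared increments of $Z$ inside $[k,k+1]$ add up to more than $\frac y2b_H^2\delta^{2H-1}$ with $P$-probability tending to one, uniformly in $k$. By Markov's inequality, with probability tending to one this holds for at least half of the $\lfloor T_n\rfloor\ge T_n/2$ unit intervals. The first assertion follows with $c_H=yb_H^2/8$.

By Lemma 2.1, $|Z_{T_n}|^2$ and $T_n^{-1}\int_0^{T_n}|Z_t|^2dt$ are bounded in probability. So (1.3) gives the second assertion. ∎

## 5. The existence of the Lévy area along stopping times with Hurst parameter $H\in(0,\frac12)$

The construction uses the fact that one turn of a fine polygon predicts the direction of the next. We keep or skip a vertex according to whether its predicted contribution reduces the current error. The error is then bounded as in the queueing recursion of Lindley (1952).

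We need Theorem 1(i) of Chen et al. (2015). Suppose that a centred Gaussian vector $(X_1,\dots,X_m)$ with blocks $X_k$ has covariance at most $r$ times its block diagonal. Then, for measurable $f_k\ge0$,

$$E\prod_kf_k(X_k)\le\prod_k\big(Ef_k(X_k)^r\big)^{1/r}.\tag{5.1}$$

**Proof of Theorem 1.3.** Let $\delta=2^{-n}$ and $x_j=Z_{(j+1)\delta}-Z_{j\delta}$. For $k\ge1$ put

$$I_k=\operatorname{Im}(\bar x_{2k-1}x_{2k}),\qquad D_k=\operatorname{Im}(\bar x_{2k}x_{2k+1}),\qquad D_k^\pm=\pm D_k1_{\{\pm I_k>0\}} .$$

The design $\pi_n$ contains every $2k\delta$. Let $e_k=\operatorname{Im}S^{\pi_n}_{2k\delta}-V_{2k\delta}$. The design contains $(2k+1)\delta$ if and only if $k\ge1$ and $e_kI_k<0$. This is known at time $(2k+1)\delta$. Including that point adds $D_k$ to $\operatorname{Im}S$.

Fix $T$. By Lemma 2.1 we may assume that $Z$ is a complex fBm on $[0,T+2]$. Let $\rho_j$ be the correlations of its increments. They are summable, and negative for $j\ge1$. The coefficient of $x_{2k-1}$ in $E[x_{2k+1}\mid x_{2k-1},x_{2k}]$ is $(\rho_2-\rho_1^2)/(1-\rho_1^2)<0$, and that of $x_{2k}$ is real. So $E[D_k\mid x_{2k-1},x_{2k}]$ is a positive multiple of $I_k$. Hence $ED_k^\pm=\vartheta\delta^{2H}$ for some $\vartheta>0$.

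The blocks $\delta^{-H}(x_{2k-1},x_{2k},x_{2k+1})$ have a fixed nondegenerate covariance, and their joint covariance has bounded operator norm. So (5.1) applies with a fixed $r$. Apply it to $\exp(-\theta(\delta^{-2H}D_k^\pm-\vartheta/2))$ with $\theta>0$ small. This gives

$$P\Big(\sum_{k=j}^{i-1}D_k^\pm\le\tfrac\vartheta2(i-j)\delta^{2H}\Big)\le e^{-c(i-j)}.\tag{5.2}$$

Next let

$$L_{j,i}=\sum_{k=j}^{i-1}\operatorname{Im}\big[\overline{(Z_{2k\delta}-Z_{2j\delta})}\,(x_{2k}+x_{2k+1})\big].$$

The two coordinates of $Z$ are independent and the correlations are summable, so $EL_{j,i}^2\le C(i-j)^{1+2H}\delta^{4H}$. Since $L_{j,i}$ lies in the second Wiener chaos,

$$P\big(|L_{j,i}|\ge\tfrac\vartheta4(i-j)\delta^{2H}\big)\le C\exp\big(-c(i-j)^{1/2-H}\big).\tag{5.3}$$

By the Borel–Cantelli lemma, almost surely for large $n$, none of the events in (5.2) and (5.3) occurs with $i-j\ge\delta^{-H/2}$ and $2i\delta\le T$.

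The rest is pathwise, and all $o(1)$ terms are uniform on $[0,T]$. Suppose that $e_i>0$. Let $j$ be the least index such that $e_j,\dots,e_i$ are all positive. Since $e_0=0$, we have $j\ge1$ and $e_j\le e_j-e_{j-1}=o(1)$. With $s=2j\delta$ and $t=2i\delta$,

$$e_i-e_j=\operatorname{Im}\big(\bar Z_s(Z_t-Z_s)\big)-(V_t-V_s)+L_{j,i}-\sum_{k=j}^{i-1}D_k^- .$$

The first two terms are bounded by $\varpi(t-s)$, where $\varpi$ is a bounded modulus of continuity that does not depend on $n$.

If $i-j<\delta^{-H/2}$, then $t-s=o(1)$. The last two terms are then $O(\delta^{-H}\max_k|x_k|^2)=o(1)$, by Hölder continuity. Otherwise,

$$e_i\le o(1)+\sup_{u\ge0}\big(\varpi(u)-\tfrac\vartheta8\delta^{2H-1}u\big)=o(1),$$

because $2H-1<0$. The case $e_i<0$ is symmetric. Between the points $2k\delta$ the error changes by $o(1)$. ∎

**Proof of Corollary 1.4.** Define the observable process

$$Y_t=\frac{\sin\pi\alpha}{\pi b_H}\int_0^t(t-s)^{-\alpha}Z_s\,ds .$$

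By (1.1), (2.2) and the stochastic Fubini theorem,

$$dY_t=-\gamma Y_t\,dt+dW_t+\psi_t\,dt,\qquad\psi_t=\int_{-\infty}^0k(t,-s)\,dW_s .$$

The process $\psi$ is independent of $(W_t)_{t\ge0}$, and $E|\psi_t|^2=C/t$. Put

$$\tilde\omega_t=\frac{\operatorname{Im}\int_0^t\bar Y\,dY}{1+\int_0^t|Y|^2ds}.$$

The Itô integral is a limit of dyadic Riemann sums, so it does not involve $\gamma$. Theorem 1.3 with $V_t=\tilde\omega_t\int_0^t|Z|^2ds$ gives $\hat\omega_T=\tilde\omega_T$. Moreover,

$$\operatorname{Im}\int_0^T\bar Y\,dY=\omega\int_0^T|Y|^2dt+\operatorname{Im}\int_0^T\bar Y\,dW+\operatorname{Im}\int_0^T\bar Y\psi\,dt.\tag{5.4}$$

Write $Y=Y^0+Y^1$ with $Y^0_t=\int_0^te^{-\gamma(t-s)}dW_s$. By Minkowski's inequality, $E|Y_t^1|^2\le C/(1+t)$. Hence $\int_1^\infty(|Y^1_t|^2+|\psi_t|^2)\,t^{-1/2}dt<\infty$ almost surely. Also $T^{-1}\int_0^T|Y^0|^2dt\to1/\lambda$ almost surely. It follows that $T^{-1}\int_0^T|Y|^2dt\to1/\lambda$ and that the last term in (5.4) is $o(T)$, almost surely.

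That term is also $O_P(\log T)$. Indeed, for $T\ge2$ we have $E\int_0^T|Y^1\psi|\,dt\le C\log T$, and by independence

$$E\Big|\int_0^T\bar Y^0\psi\,dt\Big|^2\le C\iint_{[0,T]^2}e^{-\lambda|t-s|}(st)^{-1/2}\,ds\,dt\le C\log T .$$

The martingale in (5.4) has bracket $\int_0^T|Y|^2dt$. The strong law and the central limit theorem for continuous martingales finish the proof. ∎

## 6. Appendix

Integrals against a noise path are defined by

$$\int_{s'}^s(t-y)^\theta dw_y=(t-s')^\theta(w_s-w_{s'})-\theta\int_{s'}^s(t-y)^{\theta-1}(w_s-w_y)\,dy.\tag{6.1}$$

For $t>s$, the contribution of the noise on $[s',s]$ to $B_t$ has derivative $(\alpha-1)\int_{s'}^s(t-y)^{\alpha-2}dw_y$. We allow $s'=-\infty$ here, in which case the boundary term in (6.1) vanishes.

**Lemma 6.1.** *(i) The contribution $m(u)$ of the noise on $[-1,1]$ to $B_{1+u}-B_1$ satisfies $|m'(u)|\le C[w]_{[-1,1]}\min(u^{H/2-1},u^{\alpha-2})$.*

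*(ii) For any $K>0$, the contribution of the noise on $(-\infty,-K]$ to $B$ is Lipschitz on $[0,\infty)$ with constant $CN(\Theta_Kw)K^{H-1}$.*

*(iii) Let $0\le r\le2$, $[w]_{[-1,r]}\le\Lambda$ and $N(w)\le\Lambda$. Then $|B_t-B_s|\le C\Lambda|t-s|^{H/2}$ on $[-1,r]$.*

*Proof.* Note that $\alpha+\beta=1+H/2$.

(i) By (6.1), $|m'(u)|$ is at most $C[w]_{[-1,1]}$ times $(2+u)^{\alpha-2}+\int_0^2(u+y)^{\alpha-3}y^\beta dy$. Both bounds follow.

(ii) By scaling we may take $K=1$. The derivative is at most $CN(w)\int_1^\infty y^{\alpha-3+\beta+H}dy$, and the exponent $3H/2-2$ is less than $-1$.

(iii) Let $s<t$. By (6.1), the noise on $[s,t]$ contributes at most $C\Lambda(t-s)^{H/2}$. For $y>0$ we have $|w_s-w_{s-y}|\le C\Lambda y^\beta(1+y)^H$. So the contribution of the noise before $s$ has derivative at most $C\Lambda u^{H/2-1}$ at time $s+u$, for $u\le3$. Integrate over $0<u<t-s$. ∎

Let $\bar N(w)=\sup_{r\ge1}r^{-H}[w]_{[-r,r]}$. Given $A\ge1$ and $v\in\mathbb C$, call $r=2^i$ *good* if $\bar N(\Theta_rW)\le A$ and $|v+B_r|\ge r^H/A$.

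**Lemma 6.2.** *For every $\theta>0$ there is $A\ge1$ with the following property. For all $v\in\mathbb C$ and $n\ge1$, the probability that none of $n$ given consecutive powers of two is good is at most $e^{-\theta n}$.*

*Proof.* The variables

$$Y_j=2^{-jH/2}\big([W]_{[2^j,2^{j+1}]}+[W]_{[-2^{j+1},-2^j]}\big),\qquad j\in\mathbb Z,$$

are independent and identically distributed, with Gaussian tails. Subadditivity of the seminorm gives $\bar N(\Theta_{2^i}W)\le\sum_j2^{-H|i-j|/2}Y_j$. The sum over the $n$ given indices is therefore at most $\sum_jc_jY_j$, with $0\le c_j\le C$ and $\sum_jc_j\le Cn$. Its exponential moment is at most $e^{Cn}$. So the first condition fails for at least half of the indices with probability at most $e^{Cn-An/2}$.

Given the noise up to time $2^{i-1}$, the variable $B_{2^i}$ is complex Gaussian with variance $c\,2^{2iH}$. So the second condition fails with conditional probability at most $C/A^2$. It fails for at least half of the indices with probability at most $2^n(C/A^2)^{n/2}$. For large $A$ the two bounds add up to at most $e^{-\theta n}$. ∎

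## References

Alazemi, F., A. Alsenafi, Y. Chen, and H. Zhou. 2024. Parameter estimation for the complex fractional Ornstein-Uhlenbeck processes with Hurst parameter $H\in(0,\frac12)$. arXiv:2406.18004.

Arató, M., A. N. Kolmogorov, and Ya. G. Sinai. 1962. Evaluation of the parameters of a complex stationary Gauss–Markov process. *Dokl. Akad. Nauk SSSR* 146: 747–750.

Aurzada, F., and S. Dereich. 2013. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* 49: 236–251.

Besicovitch, A. S., and I. J. Schoenberg. 1961. On Jordan arcs and Lipschitz classes of functions defined on them. *Acta Math.* 106: 113–136.

Borell, C. 1975. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30: 207–216.

Chen, W.-K., N. Dafnis, and G. Paouris. 2015. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280: 643–689.

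Chen, Y., Y. Hu, and Z. Wang. 2017. Parameter estimation of complex fractional Ornstein-Uhlenbeck processes with fractional noise. *ALEA* 14: 613–629.

Chevyrev, I., and E. Ferrucci. 2026. Locality of rough path lifts. arXiv:2606.21049.

Coutin, L., and Z. Qian. 2002. Stochastic analysis, rough path analysis and fractional Brownian motions. *Probab. Theory Related Fields* 122: 108–140.

Das, P., R. Łochowski, T. Matsuda, and N. Perkowski. 2023. Level crossings of fractional Brownian motion. arXiv:2308.08274.

Davis, M., J. Obłój, and P. Siorpaes. 2018. Pathwise stochastic calculus with local times. *Ann. Inst. H. Poincaré Probab. Statist.* 54: 1–21.

Dvoretzky, A., and P. Erdős. 1951. Some problems on random walk in space. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 353–367.

Han, Z. 2026. Rough paths below the Young threshold: an exact scale calculus and the locality phase transition at one quarter. arXiv:2609.05974.

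Hu, Y., D. Nualart, and H. Zhou. 2019. Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter. *Stat. Inference Stoch. Process.* 22: 111–142.

Lawler, G. F. 1996. Hausdorff dimension of cut points for Brownian motion. *Electron. J. Probab.* 1, no. 2.

Lindley, D. V. 1952. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48: 277–289.

Mandelbrot, B. B., and J. W. Van Ness. 1968. Fractional Brownian motions, fractional noises and applications. *SIAM Rev.* 10: 422–437.

Nualart, D., and S. Tindel. 2011. A construction of the rough path above fractional Brownian motion using Volterra's representation. *Ann. Probab.* 39: 1061–1096.

Qian, Z., and X. Xu. 2018. Lévy area of fractional Ornstein-Uhlenbeck process and parameter estimation. arXiv:1803.11039.
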